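# Omnibus model checks with a diverging number of covariates: the role of the norm of the covariate vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive-to-model integrated conditional moment test of Tan and Zhu is consistent provided that a dimension reduction step finds the directions in which the model fails. We ask when a computable test can do without this proviso.

For the linear null and centred, well-conditioned sub-Gaussian covariates with norm of order $\sqrt p$, the answer depends only on the distribution of that norm. Unless the norm concentrates near finitely many values, in a sense measured by an explicit exponent, a polynomial-time test with polynomially many observations detects every nonlinear Lipschitz single-index departure, in all but a vanishing fraction of directions. If the norm does concentrate, then for any $\gamma>0$ no polynomial sample size suffices for statistics of order $p^{1-\gamma}$ in the responses, and statistical query algorithms of polynomial accuracy need $\exp(p^{1-\gamma})$ queries. Against two-index departures these lower bounds hold for every such design.

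We then consider centred Gaussian scale mixtures, such as the multivariate $t$, whose mixing law has a positive accumulation point in its support and whose scatter matrix is unknown but well conditioned. For these designs we give a test of linearity with a standard normal null limit. It detects every nonlinear single-index departure of polynomial growth, in every direction, at amplitudes of larger order than $p^{1/4}/\sqrt n$. This rate is optimal, so consistent testing against these departures is possible without sparsity exactly when $p=o(n^2)$. When the scatter matrix is known, a parametric link can be checked against single-index alternatives in the same range.

## 1 Introduction

The integrated conditional moment (ICM) test of Bierens (1982) is omnibus: with a fixed number $p$ of covariates, it eventually detects any misspecification of a regression function. Tan and Zhu (2022; arXiv:1905.08011) set out to keep this property when $p$ grows with the sample size $n$. Their null hypothesis $H_0$ is the multiple-index model
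$$Y=g(\boldsymbol\beta_0^\top X,\vartheta_0)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\tag{1.1}$$
where $g$ is known, $\boldsymbol\beta_0$ is $p\times d$, and $d$ and the dimension of $\vartheta_0$ are fixed. The departures from (1.1) have the form $G(B^\top X)$, with an unknown function $G$ and an unknown $p\times q$ matrix $B$.

They traced the failure of the classical statistic to the concentration of the distances $\|X_i-X_j\|^2/p$. They then replaced $X$ by a few estimated projections and obtained a limit theory for $(p\log n)^3/n\to0$. Their proof of consistency needs cumulative slicing to recover $B$, and this rests on an eigenvalue condition on the alternative.

Later work has enlarged the class of null models. Tan, Guo and Zhu (2022) and Hu, Li and Xia (2026) dispense with the index structure, still with $p$ below $n^{1/3}$. Tan, Tang and Zhu (2026) allow $p\gg n$ for sparse models, and Escanciano (2026) allows high-dimensional nuisance parameters that can be estimated fast enough. These results do not say whether a computable test can remain omnibus, even against departures with one or two indices. We give three answers.

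First, for the linear null and single-index departures in typical directions, the matter is decided by the law of the *radius* $\rho=\|X\|/\sqrt p$. To each centred, well-conditioned sub-Gaussian design with radius bounded away from zero we attach an exponent $\kappa\in[0,\infty]$. If $\kappa<\infty$, a polynomial-time test is omnibus once $n\ge p^{1+\kappa+\gamma}$ for some $\gamma>0$ (Theorem 4.1). If $n\le p^\alpha$ with $\alpha<\kappa$, some smooth departure is invisible, for infinitely many $p$, to all statistics of order $p^{1-\gamma}$ in the responses. A corresponding bound holds for statistical query algorithms (Theorem 5.1). Gaussian covariates and independent coordinates have $\kappa=\infty$. The concentration noticed by Tan and Zhu therefore obstructs all procedures in these two broad classes.

Second, against two-index departures the same lower bounds hold for every centred, well-conditioned sub-Gaussian design and every polynomial sample size. For a suitable departure and $n\le cp$, no test of any kind has power.

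Third, for Gaussian scale mixtures such as the multivariate $t$, linearity can be tested against single-index departures in *all* directions, with far more covariates than observations. The slope may be dense and impossible to estimate. The optimal detection rate is $p^{1/4}/\sqrt n$, and the exact range of consistency is $p=o(n^2)$ (Theorems 4.2 and 5.2). For nonlinear null models under such designs, Theorem 4.3 checks a parametric link when the scatter matrix is known, and Theorem 4.1(3) treats (1.1) when the fit neglects one direction.

The closest earlier work is in learning theory. Lower bounds by moment matching under Gaussian designs are due to Diakonikolas, Kane and Stewart (2017) and, for single-index models, Damian et al. (2024). Our hard functions follow the rotationally symmetric construction of Diakonikolas, Kane, Kontonis and Zarifis (2020) and the sign functions of Diakonikolas, Kane and Zarifis (2020). Song et al. (2017) and Shamir (2018) treat certain non-Gaussian designs with increasingly oscillatory targets. For spherically symmetric designs, Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026) express the difficulty of learning a *given* model through harmonic coefficients, and the former show that the norm can carry useful information. We characterize the designs for which *all* links can be detected, and assume no symmetry. The lower bounds rest on an analytic continuation in the Gram matrix of the covariates.

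We also use the near-normality of typical projections (Diaconis and Freedman 1984; Hall and Li 1993) and the residual Hessian matrix of Li (1992). Quadratic statistics that work with $n\gg\sqrt p$ are known for detecting or measuring a signal in a specified model; see Ingster, Tsybakov and Verzelen (2010), Zhong and Chen (2011) and Kong and Valiant (2018). Here they check the form of the model.

Section 2 shows how the radius identifies a link. Section 3 constructs the tests, Section 4 gives their asymptotic properties, and Section 5 contains the lower bounds. Section 6 discusses limitations. Proofs are in the Appendix.

## 2 The radius of the covariate vector

The observations $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$, whose law may change with $n$. Both $n$ and $p$ tend to infinity. We write $\bar X=(1,X^\top)^\top$ and $S=\rho^2$, and use the operator norm for matrices. The constant $K\ge1$ is fixed, while $c$ and $C$ may change from line to line.

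(A1) $E\exp(v^\top X)\le\exp(K\|v\|^2/2)$ for all $v$, and $E(XX^\top)\succeq I_p/K$.

(A2) $P(\rho<1/K)=O(p^{-\alpha})$ for every $\alpha>0$.

(A3) $X=R\Lambda^{1/2}\mathbf Z$, where $\mathbf Z\sim N(0,I_p)$ is independent of $R\sim\nu$, $\operatorname{tr}\Lambda=p$, and $I_p/K\preceq\Lambda\preceq KI_p$. The law $\nu$ on $(0,\infty)$ is fixed, and its support has an accumulation point in $(0,\infty)$.

Condition (A1) permits discrete, dependent and asymmetric covariates. It implies $E\exp(\lambda\|X\|^2)\le(1-2K\lambda)^{-p/2}$ for $0\le\lambda<1/(2K)$, so $P(\rho>K_1)\le e^{-p}$ for a constant $K_1$. Condition (A3) is used separately and requires no moments of $R$.

Define the *shell exponent* of the design by
$$\pi_p(J,\delta)=\inf_{\mathcal R\subset\mathbb R,\ |\mathcal R|\le J}P\{\operatorname{dist}(\rho,\mathcal R)>p^{-\delta}\},\qquad
\kappa=\sup_{J\ge1,\ \delta>0}\ \limsup_{p\to\infty}\frac{-\log\pi_p(J,\delta)}{\log p}.\tag{2.1}$$
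Roughly, $p^{-\kappa}$ is the fraction of observations that cannot be confined to finitely many thin spherical shells.

Bernstein's inequality gives $\kappa=\infty$ for independent sub-Gaussian coordinates and for finite mixtures of such designs. If $\rho$ converges in distribution to a law with infinite support, then $\kappa=0$. Mixing in a fraction $p^{-\kappa}$ of a design of the second kind gives the intermediate values.

For a function $G$ of polynomial growth and $Z\sim N(0,1)$, put
$$m_0(r)=E\,G(rZ),\qquad m_1(r)=r^{-1}E\{ZG(rZ)\},\qquad r>0.$$
Differentiating the normal density gives
$$r\,m_0'(r)=E\{(Z^2-1)G(rZ)\}.\tag{2.2}$$
Let $\mathcal G_L$ consist of the $L$-Lipschitz functions with $|G(0)|\le L$ whose distance from the affine functions in $L^2(N(0,1))$ is at least $1/L$. Every non-affine Lipschitz function belongs to some $\mathcal G_L$.

**Theorem 2.1.** *(1) If $m_0\equiv y_0$ and $m_1\equiv y_1$ on a set with an accumulation point in $(0,\infty)$, then $G(u)=y_0+y_1u$ almost everywhere.*

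*(2) Fix $L$ and a nondegenerate compact interval $\mathcal I\subset(0,\infty)$. There are $J$ and $c>0$ such that, for each $G\in\mathcal G_L$, the following holds either (a) for $f=m_0'$, or (b) for all $f=m_1-y$ with $|y|\le L+1$. There is a set $\mathcal R_f$ of at most $J$ real numbers with*
$$|f(r)|\ge c\min\{1,\operatorname{dist}(r,\mathcal R_f)\}^J,\qquad r\in\mathcal I.\tag{2.3}$$

Part (1) is the classical completeness of the normal scale family, applied to the even and odd parts of $G$. At finitely many radii, a nonzero function can be orthogonal to all polynomials of any prescribed degree. Across infinitely many radii in a compact subset of $(0,\infty)$, two coefficients determine it. Part (2) is the quantitative form needed for general designs.

## 3 Radius-adapted versions of the ICM test

In Sections 3.1 and 3.2, the first $\lfloor n/2\rfloor$ observations form a pilot sample, with average $\tilde P$. Sums run over the remaining $N$ observations.

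### 3.1 Slicing by the radius

Let $\tilde\theta=(\tilde{\boldsymbol\beta},\tilde\vartheta)$ be a pilot fit of (1.1), and fix $\gamma\in(0,1]$. Let $e_i$ be the residual $Y_i-g(\tilde{\boldsymbol\beta}^\top X_i,\tilde\vartheta)$, clipped to $[-p^{\gamma/8},p^{\gamma/8}]$.

A *slice* is a dyadic interval $I\subset[0,p]$ of length between $1/p$ and $1$. Let $N_I$ count the radii $\rho_i$ in $I$. For $t\in p^{-1}\mathbb Z^d\cap[-1,1]^d$ define
$$M_I(t)=\frac1{N_I}\sum_{\rho_i\in I}e_i\exp(\mathrm i\,t^\top\tilde{\boldsymbol\beta}^\top X_i)\,\bar X_i\bar X_i^\top .$$
The upper left entry is an ICM process within the slice. The *sliced test* rejects if
$$\|M_I(t)\|>p^{-\gamma/10}\quad\text{for some } t \text{ and some } I \text{ with } N_I\ge p^{1+\gamma/2}.\tag{3.1}$$
Given the pilot fit, this takes polynomially many singular value computations.

### 3.2 A test of linearity that needs no estimate of the slope

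For $t\in[1,2]$ and $s\ge0$, let
$$u_t(s)=e^{-ts}-e^{-s}\frac{\tilde P e^{-tS}}{\tilde P e^{-S}},\qquad 
v_t(s)=e^{-ts}-e^{-s}\frac{\tilde P(Se^{-tS})}{\tilde P(Se^{-S})}.$$
Under (A3), these centrings make $u_t(S)$ and $v_t(S)X$ nearly orthogonal to every affine function of $X$. Put
$$H_{ij}=Y_iY_j\int_1^2\{u_t(S_i)u_t(S_j)+v_t(S_i)v_t(S_j)X_i^\top X_j\}\,dt,\qquad 
T_n=\frac{\sum_{i\ne j}H_{ij}}{(2\sum_{i\ne j}H_{ij}^2)^{1/2}}.\tag{3.2}$$
In the low-dimensional case $n\ge p^{9/4}$, we first replace $Y_i$ by $Y_i-\tilde\beta^\top X_i$, where $\tilde\beta=\{\tilde P(e^{-S}XX^\top)\}^{-1}\tilde P(e^{-S}XY)$. The test of level $\tau$ rejects when $T_n$ exceeds the upper $\tau$ quantile of $N(0,1)$. It uses neither $\Lambda$ nor $\nu$.

### 3.3 Checking a parametric link

Suppose $d=1$ and $\Lambda$ is known, so that we may take $\Lambda=I_p$. Using the whole sample, let
$$V_0(t)=\frac1n\sum_iY_ie^{-tS_i},\qquad V_1(t,t')=\frac1{n(n-1)}\sum_{i\ne j}Y_iY_jX_i^\top X_j\,e^{-tS_i-t'S_j}.$$
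For a candidate link $F$ with coefficients $m_{F,0},m_{F,1}$, let $A_{F,l}(t)=n^{-1}\sum_iS_i^{\,l}\,m_{F,l}(\rho_i)e^{-tS_i}$ for $l=0,1$. Define
$$W_n=\inf_F\big\{\|V_0-A_{F,0}\|+\|V_1-A_{F,1}\otimes A_{F,1}\|\big\}.\tag{3.3}$$
The norms are those of $L^2[1,2]$ and $L^2([1,2]^2)$. The infimum is over $\mathcal F=\{g(\sigma\,\cdot\,,\vartheta):|\sigma|\le K,\ \vartheta\in\Theta\}$, where $\Theta$ is compact. This minimization has fixed dimension.

## 4 Asymptotic properties of the test statistics

We use the following conditions on the error and the fit.

(B1) $E(\varepsilon\mid X)=0$, $E(\varepsilon^2\mid X)\ge1/K$ and $E(\varepsilon^4\mid X)\le K$.

(B2) The function $g$ is $K$-Lipschitz in all its arguments, $|g(0,0)|\le K$, and $\|\tilde\theta\|\le K$. Under $H_0$, $\|\theta_0\|\le K$ and $\|\tilde\theta-\theta_0\|=O_p(\sqrt{p/n})$, where $\theta_0=(\boldsymbol\beta_0,\vartheta_0)$.

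For the linear null under (A1) and (B1), with $p=o(n)$, least squares projected onto a ball satisfies (B2). Alternatives to the linear null are written as
$$Y=\vartheta+\beta^\top X+a_nG(b^\top X)+\varepsilon,\qquad |\vartheta|+\|\beta\|\le K,\quad 0\le a_n\le1.\tag{4.1}$$

### 4.1 General designs

**Theorem 4.1.** *Suppose (A1), (A2), (B1) and (B2) hold, and $p^{1+\gamma}\le n\le p^C$.*

*(1) Under $H_0$, the sliced test rejects with probability tending to zero.*

*(2) Let the null be linear, $\kappa<\infty$ and $n\ge p^{1+\kappa+\gamma}$. For every $L$ and every sequence $G=G_n\in\mathcal G_L$, there are sets $\mathcal B_n$ of $N(0,I_p/p)$-probability tending to one such that the power under (4.1), with $a_n=1$, tends to one uniformly over $b\in\mathcal B_n$.*

*(3) Let the null be (1.1), and let (A3) hold with $\nu$ supported in a compact subset of $(0,\infty)$. Suppose $E(Y\mid X)=G_n(B^\top X)$, where $q$ is fixed, $B$ has orthonormal columns, $G_n$ is $L$-Lipschitz and $|G_n(0)|\le L$. Suppose this function has $L^2$ distance at least $1/L$ from all null functions with $\|\theta\|\le K$. If $\|B-(\tilde{\boldsymbol\beta},b)H\|=o_p(1)$ for some vector $b$ and matrix $H$ of bounded norm, which may depend on the pilot sample, then the power tends to one.*

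The exponent of the sample size in (2) does not depend on $L$, so one test with one sample size serves for all links. The upper bound on $n$ is harmless, since observations can be discarded.

The last condition in (3) says that the fit neglects at most one direction. For single-index alternatives it holds with $b=B$, in every direction and for any pilot fit.

### 4.2 Scale mixtures with more covariates than observations

**Theorem 4.2.** *Suppose (A3), (B1) and (4.1) hold, with $1/K\le\|b\|\le K$. Let $n,p\to\infty$ at any relative rate.*

*(1) If $a_n=0$, then $T_n\to N(0,1)$ in distribution.*

*(2) Let $G$ be a fixed measurable function of polynomial growth that is not almost everywhere affine. If $na_n^2/\sqrt p\to\infty$, then $T_n\to\infty$ in probability. If $\liminf na_n^2/\sqrt p>0$, the lower limit of the power exceeds the level.*

In particular, $T_n$ is consistent against every such departure of fixed amplitude when $p=o(n^2)$. The next result gives this range for nonlinear links.

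**Theorem 4.3.** *Suppose (A3) holds with $\Lambda=I_p$, (B1) holds, and $p=o(n^2)$. Let $g$ be continuous, with $|g(u,\vartheta)|\le K(1+|u|)^K$ on $\mathbb R\times\Theta$. Put $\epsilon_n=n^{-1/2}+p^{-1/2}+\sqrt p/n$.*

*(1) If $Y=g(\beta^\top X,\vartheta)+\varepsilon$ with $\|\beta\|\le K$ and $\vartheta\in\Theta$, then $W_n=O_p(\epsilon_n)$.*

*(2) Suppose $Y=G(b^\top X)+\varepsilon$, where $\|b\|=1$ and $G$ is a fixed function of polynomial growth that is not almost everywhere equal to a member of $\mathcal F$. Then $W_n$ converges in probability to a positive constant.*

*Hence both error probabilities of the test $W_n>\epsilon_n^{1/2}$ tend to zero.*

## 5 Limits of omnibus testing

Let $Y=\mathsf s+Z$, where $\mathsf s\in\{-1,1\}$ and $Z\sim N(0,1)$ is independent of $(X,\mathsf s)$. Under $P_0$ the sign is fair and independent of $X$, so the linear null holds. Under $P_B$ we have $E(\mathsf s\mid X)=G(B^\top X)$, where $|G|\le1$. Thus $E(Y\mid X)=G(B^\top X)$ and
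$$\frac{dP_B}{dP_0}(x,y)=1+G(B^\top x)\tanh y.\tag{5.1}$$
Both laws satisfy (B1) for an absolute constant $K$. Let $B$ have independent $N(0,1/p)$ entries. Write $\mathbb P_0=P_0^{\otimes n}$ and $\mathbb P_1=E_BP_B^{\otimes n}$. The statistician may know $G$ and the law of $X$.

We consider two standard classes of procedures.

A statistic has *order $D$* if it is a sum of square-integrable terms, each depending arbitrarily on the whole design $\mathbb X=(X_1,\dots,X_n)$ and on at most $D$ responses. This is coordinate degree (Hopkins 2018; Kunisky 2024), applied to the responses only. An ICM or kernel quadratic form in linear least squares residuals has order two, however its kernel is chosen from the design.

A *statistical query algorithm* (Kearns 1998) adaptively chooses functions $\psi(x,y)\in[-1,1]$. For each it receives $E\psi(X,Y)$, up to an arbitrary error no larger than a given tolerance. This describes procedures that use the data through averages and are stable under small perturbations of those averages.

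**Theorem 5.1.** *Suppose (A1) holds. Fix $\alpha>0$ and $\gamma\in(0,1)$. Let $q=2$, or let $q=1$ and $\alpha<\kappa$. Then there is a real-analytic Lipschitz function $G:\mathbb R^q\to[-1,1]$ with the properties below. For $q=2$, it depends only on $\alpha$ and $\gamma$. For $q=1$, the dimension runs through an infinite sequence, and $G=G_p$ stays in a fixed class $\mathcal G_L$.*

*(1) With $B$-probability tending to one, the $L^2$ distance of $G(B^\top X)$ from the affine functions of $X$ exceeds a positive constant.*

*(2) If $n\le p^\alpha$, then, uniformly over all statistics $f$ of order at most $p^{1-\gamma}$,*
$$|\mathbb E_1(f\mid\mathbb X)-\mathbb E_0(f\mid\mathbb X)|\le o_p(1)\operatorname{Var}_0(f\mid\mathbb X)^{1/2}.$$

*(3) An algorithm making at most $\exp(p^{1-\gamma})$ queries of tolerance $p^{-\alpha}$ can be given identical valid answers under $P_0$ and $P_B$, with probability tending to one.*

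*(4) If $\alpha\ge1$, there is $c>0$ such that the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero whenever $n\le cp$.*

Suppose that the radius concentrates near a fixed finite set for all large $p$, as for $N(0,I_p)$ or a finite scale mixture. Then the proof gives a single $G$ and needs no subsequence. Under (A2), the proof also allows a $\pm1$-valued $G$ in place of the analytic one. The error under the alternative is then $N(0,1)$ and independent of $X$.

When $p=o(n)$, the obstacle in (2) and (3) is computational. Indeed, the maximum of $n^{-1}\sum_iG(B^\top X_i)\tanh Y_i$ over $\|B\|\le2$ separates $\mathbb P_0$ from $\mathbb P_1$. The reason is that these averages deviate from their means by $O_p(\sqrt{p/n})$ uniformly, by the contraction inequality of Maurer (2016).

**Theorem 5.2.** *Suppose (A3) holds. Let $G$ be odd with $|G|\le1$, and use $a_nG$ in (5.1), where $a_n\le1$. Let $b=\Lambda^{-1/2}\omega$, with $\omega$ uniform on the unit sphere. If $na_n^2/\sqrt p\to0$, the average power of any test exceeds its size by at most $o(1)$. If $na_n^2/\sqrt p$ is bounded along a subsequence, no test has size tending to zero and average power tending to one.*

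Taking $G=\sin$ shows that neither the rate in Theorem 4.2 nor the range $p=o(n^2)$ can be improved. For a scale mixture with finitely many scales, Theorem 5.1(4) raises the necessary sample size from order $\sqrt p$ to order $p$.

## 6 Discussions

Adaptive-to-model tests assume that the relevant directions can be recovered. Within the two classes of Section 5, a better dimension reduction method cannot remove this assumption for two neglected directions. For one neglected direction, a varying radius can replace it.

The results have several limitations.

- Parts (2) and (3) of Theorem 5.1 concern the stated classes of procedures, not all polynomial-time algorithms. Part (4) and Theorem 5.2 concern all tests.
- For general designs the exceptional directions in Theorem 4.1(2) are unavoidable. If $X=(R\mathbf Z_1,\mathbf Z_2)$ has two independent blocks of equal length, departures in the second block are as hard as under a Gaussian design.
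- The general bounds locate the exponent of the sample size only between $\kappa$ and $\kappa+1$.
- The centre of $X$ is taken as known. Only $T_n$ has an asymptotically exact level; the other two tests are conservative.
- We report no numerical study. Recovering $G$ from $m_0$ and $m_1$ is a Laplace inversion, so power may be low in moderate samples if $G$ oscillates rapidly or the radius varies little.

## 7 Appendix

We repeatedly use a consequence of the Hermite expansion. Let $Z,Z'$ be standard normal with correlation $\varrho$, and let $f$ be orthogonal to all polynomials of degree below $l$. Then
$$|Ef(Z)f_1(Z')|\le|\varrho|^l\|f\|_2\|f_1\|_2.\tag{7.1}$$

**Proof of Theorem 2.1.** (1) Subtract $y_0+y_1u$ from $G$. The functions
$$\int_0^\infty\{G(u)+G(-u)\}e^{-zu^2}du,\qquad\int_0^\infty u\{G(u)-G(-u)\}e^{-zu^2}du$$
are holomorphic for $\operatorname{Re}z>0$ and vanish on a set with an accumulation point there. They therefore vanish identically. Uniqueness of the Laplace transform gives $G=0$ almost everywhere.

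(2) The class $\mathcal G_L$ is compact under locally uniform convergence. The functions $m_0,m_1$ extend holomorphically to $|\arg r|<\pi/4$ and depend continuously on $G$. By (1) and compactness,
$$\max\{\sup_{\mathcal I}|m_0'|,\ \sup_{\mathcal I}|m_1'|\}\ge c_L>0\quad\text{on }\mathcal G_L.$$
Assign case (a) if the first supremum is at least $c_L$, and case (b) otherwise. The functions $f$ in question then lie in a compact family of holomorphic functions that does not contain zero.

Fix a member $f_0$ of this family. Choose a thin rectangle around $\mathcal I$ whose boundary contains no zero of $f_0$. By Rouché's theorem, all $f$ near $f_0$ have the same number of zeros $z_j$ inside it. The function $f/\prod_j(z-z_j)$ has no zero in the rectangle, and its modulus is uniformly bounded below on the boundary. By the minimum modulus principle it is bounded below inside. Since $|r-z_j|\ge|r-\operatorname{Re}z_j|$, (2.3) holds near $f_0$. A finite subcover gives uniform $J$ and $c$. $\square$

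**Proof of Theorem 4.1.** Condition on the pilot sample. In this proof, $\lesssim$ hides constants and powers of $\log p$. Let $P_I$ and $E_I$ refer to conditioning on $\rho\in I$, and write $P(I)=P(\rho\in I)$. Put
$$U=\tilde{\boldsymbol\beta}^\top X,\qquad\Delta=E(Y\mid X)-g(U,\tilde\vartheta),\qquad\bar M_I(t)=E_I(\Delta e^{\mathrm it^\top U}\bar X\bar X^\top).$$

*Step 1: sampling error and level.* There are at most $2p^2$ slices. Those with $P(I)<(np)^{-2}$ are all empty with probability tending to one. For the others, unit linear forms in $\bar X$ have sub-Gaussian norm at most $C\sqrt{\log p}$ under $P_I$.

Given which observations fall in $I$, Bernstein's inequality and a net of the sphere bound the centred version of $M_I(t)$ by $Cp^{\gamma/8}(\log p)\sqrt{p/N_I}$, with probability at least $1-e^{-p}$, whenever $N_I\ge p$. Clipping changes a residual $e$ by at most $p^{-\gamma/8}e^2$, so it changes the mean matrix by $\lesssim p^{-\gamma/8}$. A union bound over the pairs admitted in (3.1) gives
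$$\max_{I,t}\|M_I(t)-\bar M_I(t)\|=o_p(p^{-\gamma/10}).$$
Under $H_0$ we have $\|\bar M_I(t)\|\lesssim\|\tilde\theta-\theta_0\|=O_p(p^{-\gamma/2})$. This proves (1).

Call $I$ *large* if $nP(I)\ge8p^{1+\gamma/2}$. By Chernoff's bound, all large slices are admitted with probability tending to one. For (2) and (3) it therefore suffices to contradict
$$\|\bar M_I(t)\|\le2p^{-\gamma/10}\quad\text{for all large } I\text{ and all grid points } t.\tag{7.2}$$

*Step 2: a consequence of (7.2) in the setting of (2).* Here $\Delta=G(b^\top X)-\ell(X)$, where $\ell$ is affine with bounded coefficients. We will discard sets of $b$ that have vanishing probability and do not depend on $\ell$, beginning with $\|b\|>2$.

Put $\chi=\gamma/100$, $\eta=p^{-\chi}$ and $\mathcal I=[1/(2K),2K_1]$. Cover $[1/K,K_1]$ by disjoint slices of a common length of order $p^{-3\chi}$. Call those with $P(I)\ge p^{-\kappa-6\chi}$ *cells*. Every cell is large, and the complement of their union has probability $O(p^{-3\chi})$.

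Let $\Pi_b(x)=m_0(\rho)+m_1(\rho)b^\top x$, with $\Pi_b(0)=G(0)$. For fixed $x$, the difference $\tilde G_b(x)=G(b^\top x)-\Pi_b(x)$ is orthogonal, as a function of $b$, to $1$ and $b^\top x$. Let $X'$ be an independent copy of $X$ under $P_I$. By (7.1), for each cell,
$$E_b\|E_I(\tilde G_b\bar X)\|^2\le C\,E_I\{(1+|X^\top X'|)(X^\top X'/p)^2\}\lesssim p^{-1/2}.$$
By Markov's inequality we may assume $\|E_I(\tilde G_b\bar X)\|\le p^{-1/8}$ for all $O(p^{3\chi})$ cells. The first column of (7.2) at $t=0$ then gives
$$\|E_I\{(\Pi_b-\ell)\bar X\}\|\le3p^{-3\chi}.$$
On a cell, $\Pi_b-\ell$ differs by at most $Cp^{-3\chi}(1+|b^\top x|)$ from an affine function with bounded coefficients. Taking the inner product with those coefficients yields
$$E_I(\Pi_b-\ell)^2\lesssim p^{-3\chi}\ \text{ for every cell},\qquad E(\Pi_b-\ell)^2\lesssim p^{-3\chi}.\tag{7.3}$$
For the second bound, the complement of the cells contributes $\lesssim p^{-3\chi}$. This is because $|m_0|\le L(1+\rho)$ and $|m_1|\le L$, so that $\Pi_b-\ell$ is sub-Gaussian.

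*Step 3: choice of a cell.* Take $J$ from Theorem 2.1(2), and let $\delta=\chi/(2J)$. In case (a), let $\mathcal R=\mathcal R_{m_0'}$.

In case (b), use (A1) and the Cauchy–Schwarz inequality to choose a constant $\pi_0>0$ such that
$$E\{(v^\top\bar X)^2 1_{\mathcal A^c}\}\ge\|v\|^2/(2K)\quad\text{whenever }P(\mathcal A)\le\pi_0.\tag{7.4}$$
Call $y$ *heavy* if $P\{|m_1(\rho)-y|\le2\eta\}>\pi_0$. A maximal set of heavy values $y_j$ with mutual distances above $4\eta$ has at most $1/\pi_0$ elements. Every heavy value is within $4\eta$ of one of them. Let $\mathcal R=\bigcup_j\mathcal R_{m_1-y_j}$.

In both cases $|\mathcal R|$ is bounded. By (2.1), for large $p$ the event that $\rho\in[1/K,K_1]$ and $\operatorname{dist}(\rho,\mathcal R)>p^{-\delta}$ has probability at least $p^{-\kappa-\chi}$. Hence some cell $I$ contains a point $r_0$ with $\operatorname{dist}(r_0,\mathcal R)>p^{-\delta}$. At $r_0$ the lower bound in (2.3) is at least $cp^{-\chi/2}>5\eta$. The derivatives of $m_0'$ and $m_1$ are bounded on $\mathcal I$. Therefore:

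- in case (a), $m_0'$ has constant sign and $|m_0'|\ge\eta$ on $I$;
- in case (b), $m_1(r_0)$ is not heavy and $|m_1-m_1(r_0)|\le\eta$ on $I$.

The cell $I$ does not depend on $b$.

*Step 4: case (a).* By (2.2), the variable $E_I\{\tilde G_b(X)(b^\top X)^2\}$ has $b$-mean $E_I\{\rho^3m_0'(\rho)\}$, whose modulus is at least $c\eta$. By (7.1), its variance is at most $CE_I|X^\top X'|/p\lesssim p^{-1/2}$. After discarding a set of $b$ of vanishing probability, its modulus is at least $c\eta/2$.

By (7.3), replacing $\tilde G_b$ by $\Delta$ changes this variable by $\lesssim p^{-3\chi/2}$. Thus $\|\bar M_I(0)\|\ge c'p^{-\chi}$, contrary to (7.2).

*Step 5: case (b).* Let $Q=(P+P_I)/2$ and $\Sigma_Q=E_Q\bar X\bar X^\top$. The eigenvalues of $\Sigma_Q$ lie between $1/(2K)$ and $C\log p$. The residual of $m_1(\rho)\bar X$ after regression on $\bar X$ under $Q$ is
$$h(X)=m_1(\rho)\bar X-E_Q\{m_1(\rho)\bar X\bar X^\top\}\Sigma_Q^{-1}\bar X.$$
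Denote its coordinates by $h_0,\dots,h_p$, and let $f_0$ be the corresponding residual of $m_0(\rho)$. Since $\|E_Qhh^\top\|\le C\log p$,
$$\inf_{\ell\ \mathrm{affine}}E_Q(\Pi_b-\ell)^2=E_Q\Big(f_0+\sum_{j=1}^pb_jh_j\Big)^2\ge\frac{E_Q\|h\|^2}p-O_p\Big(\frac{\log p}{\sqrt p}\Big),\tag{7.5}$$
where $O_p$ refers to $b$.

The matrix $\Sigma_Q^{-1}E_Q\{m_1\bar X\bar X^\top\}\Sigma_Q^{-1}$ is symmetric. Consequently,
$$\{m_1(\rho)-m_1(\rho')\}\bar X^\top\Sigma_Q^{-1}\bar X'=h(X)^\top\Sigma_Q^{-1}\bar X'-\bar X^\top\Sigma_Q^{-1}h(X').$$
Under $Q\times Q$, the right side has mean square at most $8KE_Q\|h\|^2$.

For the left side, use $Q\times Q\ge(P_I\times P)/4$ and restrict to $|m_1(\rho')-m_1(r_0)|>2\eta$. By Step 3 and (7.4), its mean square is at least
$$\frac{\eta^2}{8K}E_I\|\Sigma_Q^{-1}\bar X\|^2\ge\frac{c\,\eta^2p}{\log^2p}.$$
So, outside a set of $b$ of vanishing probability, (7.5) is at least $cp^{-2\chi}/\log^2p$. This contradicts (7.3) and proves (2).

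*Step 6: proof of (3).* Suppose (7.2) holds along a sequence of pilot samples for which $\|B-(\tilde{\boldsymbol\beta},b)H\|\to0$. With $\xi=b^\top X$, we have $\Delta=F_n(U,\xi)+o(1)$ in $L^2$, where the $F_n$ are uniformly Lipschitz and bounded at zero.

Along a subsequence, $F_n\to F$ locally uniformly. Also $(U,\xi,\rho)$ converges in law, with all moments bounded, to $(U_*,\xi_*,R)$, where $(U_*,\xi_*)/R$ is centred Gaussian and independent of $R$. In particular $EF(U_*,\xi_*)^2\ge L^{-2}$.

By (7.2), $E\{\Delta\xi^le^{\mathrm it^\top U}1(\rho\in I)\}\to0$ for $l=0,1$, every fixed slice $I$ and every $t\in[-1,1]^d$. Slices that are not large have vanishing probability, so they cause no exception. Approximating by step functions, we may replace the indicator by any continuous function of compact support. Passing to the limit and using analyticity in $t$ gives
$$E\{F(U_*,\xi_*)\xi_*^l\mid U_*,R\}=0,\qquad l=0,1.$$

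Write $\xi_*=\lambda^\top U_*+\sigma RZ$, with $Z$ independent of $(U_*,R)$. The support of $(U_*,R)$ is the product of a linear subspace and the support of $\nu$. By continuity, for every $u$ in that subspace the function $z\mapsto F(u,\lambda^\top u+\sigma z)$ has $m_0=m_1=0$ on the support of $\nu$. It vanishes by Theorem 2.1(1). Hence $F(U_*,\xi_*)=0$ almost surely, a contradiction. $\square$

**Proof of Theorem 4.2.** Write $S=R^2Q$, where now $Q=\mathbf Z^\top\Lambda\mathbf Z/p$. Every fixed positive or negative moment of $Q$ is bounded for large $p$, and $Q-1$ is $O(p^{-1/2})$ in every $L^j$.

The ratios in the definitions of $u_t$ and $v_t$ lie in $[0,1]$. So these functions and their derivatives in $s$ are bounded by $2e^{-s}$. Since $R^je^{-cS}\le CQ^{-j/2}$, the weights absorb all powers of $R$ in the expectations below. For the same reason, replacing $S$ by $R^2$ in a weight costs $O(p^{-1/2})$. For vector-valued expectations this bound holds in norm, as one sees by testing against unit vectors.

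*Step 1: the linear part.* Work in an eigenbasis of $\Lambda$, with eigenvalues $\lambda_j$. The matrix $E\{v_t(S)XX^\top\}$ is diagonal by symmetry. Put $f(Q)=R^2v_t(R^2Q)$, so that $|f'(Q)|\le CQ^{-2}$. Gaussian integration by parts gives
$$E\{f(Q)(Z_j^2-1)\}=\frac{2\lambda_j}pE\{Z_j^2f'(Q)\}=O(1/p).$$
It follows that, in operator norm,
$$E\{v_t(S)XX^\top\}=E\{Sv_t(S)\}\Lambda+O(1/p).\tag{7.6}$$
The same identity holds with $e^{-S}$ in place of $v_t(S)$.

If $n\ge p^{9/4}$, the weighted sample Gram matrix has error $O_p(p/\sqrt n)=o_p(1)$. Hence $\|\tilde\beta-\beta\|=O_p(\sqrt{p/n}+a_n)$, and the preliminary subtraction replaces $\beta$ by a vector of this size.

Condition on the pilot sample. In the Hilbert space $L^2([1,2];\mathbb R^{1+p})$, put
$$\Psi=(u_\cdot(S),\,v_\cdot(S)X),\qquad\zeta=Y\Psi,\qquad\mu=E\zeta.$$
Then $H_{ij}=\langle\zeta_i,\zeta_j\rangle$. By construction, $Eu_\cdot(S)$ and $E\{Sv_\cdot(S)\}$ have norm $O_p(n^{-1/2})$. The symmetry of $X$ and (7.6) give
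$$\mu=a_nE\{G(b^\top X)\Psi\}+o_p(p^{1/4}n^{-1/2}+a_n).\tag{7.7}$$
When $n<p^{9/4}$, we used here that $1/p=o(p^{1/4}n^{-1/2})$.

*Step 2: the signal.* Pass to a subsequence on which $b^\top\Lambda b\to\sigma^2>0$. Let $u^*,v^*$ be the limiting weights, obtained by replacing the pilot law of $S$ by the law of $R^2$. Conditioning on $R$ shows that the two components of $E\{G(b^\top X)\Psi\}$ are, up to $o_p(1)$,
$$\int m_0(\sigma r)u^*_\cdot(r^2)\,d\nu(r),\qquad\Lambda b\int r^2m_1(\sigma r)v^*_\cdot(r^2)\,d\nu(r).$$
The norm of $\Lambda b$ is bounded below. Suppose that both integrals vanish. Then there are constants $y_0,y_1$ with
$$\int r^{2l}\{m_l(\sigma r)-y_l\}e^{-tr^2}d\nu(r)=0,\qquad t\in[1,2],\quad l=0,1.$$
Uniqueness of the Laplace transform and continuity give $m_l(\sigma r)=y_l$ on the support of $\nu$ in $(0,\infty)$. Theorem 2.1(1) would make $G$ affine. Hence $\|E\{G(b^\top X)\Psi\}\|\ge c$ with probability tending to one.

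*Step 3: moments and the limit law.* We may restrict to pilot samples for which the slope is bounded. Hölder's inequality and $\|\mathbf Z^\top\Lambda\mathbf Z'\|_{L^8}\le C\sqrt p$ give
$$\|E\,\zeta\otimes\zeta\|\le C,\qquad EH_{12}^4\le Cp^2.\tag{7.8}$$
Write $v=v_\cdot(S)$, and let $X^{(j)}$ be the coordinates of $X$. By (B1), symmetry and convexity,
$$K^2EH_{12}^2\ge E\{\langle v,v'\rangle^2(X^\top X')^2\}=\sum_{j,l}\|E(X^{(j)}X^{(l)}\,v\otimes v)\|_{\rm HS}^2\ge p\,\|E(S\,v\otimes v)\|_{\rm HS}^2,$$
where primes denote an independent copy. The last norm has a positive limit, since $v^*_\cdot(r^2)$ is the zero function for at most one $r$. Thus $EH_{12}^2\asymp p$.

Let $\tilde H_{ij}=\langle\zeta_i-\mu,\zeta_j-\mu\rangle$, and let $\mathcal C$ be the covariance operator of $\zeta$. By (7.8), $E\tilde H_{12}^2/EH_{12}^2\to1$ and $\operatorname{tr}\mathcal C^4\le\|\mathcal C\|^2E\tilde H_{12}^2=O(p)$. Therefore
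$$\frac{\operatorname{tr}\mathcal C^4+N^{-1}E\tilde H_{12}^4}{(E\tilde H_{12}^2)^2}=O(p^{-1}+N^{-1})\to0.$$
This is the condition of Hall (1984, Theorem 1) for the standardized degenerate sum $\sum_{i\ne j}\tilde H_{ij}$ to be asymptotically standard normal.

The fourth moment bound also gives $\sum_{i\ne j}H_{ij}^2/(N^2EH_{12}^2)\to1$ in probability. The linear term in the Hoeffding decomposition of $\sum_{i\ne j}H_{ij}$ is $O_p(N^{3/2}\|\mu\|)$. Put $D_n=N\|\mu\|^2/(2EH_{12}^2)^{1/2}$. We obtain
$$T_n=Z_n+D_n\{1+o_p(1)\}+O_p(p^{-1/4}D_n^{1/2}),\qquad Z_n\to N(0,1).$$
Both assertions now follow from (7.7) and Step 2. $\square$

**Proof of Theorem 4.3.** Put $\phi_{F,l}(r,t)=r^{2l}m_{F,l}(r)e^{-tr^2}$ and $\bar A_{F,l}=\int\phi_{F,l}(r,\cdot)\,d\nu(r)$. Apply (2.2) to $F(u)$ and to $uF(u)$. It shows that $\phi_{F,l}$ is bounded and Lipschitz in $\log r$, uniformly over links with a common polynomial bound. Since $E|\log\rho-\log R|=O(p^{-1/2})$, replacing $\rho_i$ by $R_i$ in $A_{F,l}$ costs $O_p(p^{-1/2})$, uniformly in $F$.

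Under either hypothesis, $Y=F_0(b^\top X)+\varepsilon$ with $\|b\|=1$. The calculations of the preceding proof give
$$E(Ye^{-tS})=\bar A_{F_0,0}(t)+O(p^{-1/2}),\qquad E(Ye^{-tS}X)=\bar A_{F_0,1}(t)\,b+O(p^{-1/2}).$$
The bounds (7.8) hold also for the uncentred weights. They show that $V_0$ and $V_1$ have variances $O(1/n)$ and $O(1/n+p/n^2)$. Hence the expression in (3.3) is $O_p(\epsilon_n)$ at $F=F_0$. This proves (1).

For (2), the functions $\phi_{F,l}$ are bounded and continuous in $(\sigma,\vartheta,t)$, which ranges over a compact set. The uniform law of large numbers gives, in probability,
$$W_n\to\min_{F\in\mathcal F}\big\{\|\bar A_{G,0}-\bar A_{F,0}\|+\|\bar A_{G,1}^{\otimes2}-\bar A_{F,1}^{\otimes2}\|\big\}.$$
If this minimum were zero, some $F$ would have $\bar A_{F,0}=\bar A_{G,0}$ and $\bar A_{F,1}=\pm\bar A_{G,1}$. Replacing $\sigma$ by $-\sigma$ changes only that sign, so we may take it to be positive. Uniqueness of the Laplace transform and Theorem 2.1(1) would then give $F=G$ almost everywhere. $\square$

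**Proof of Theorem 5.1.** *Step 1: a Gaussian inequality.* Let $q\le2$. Let the $j\times q$ matrix with rows $\xi_1,\dots,\xi_j$ have independent $N(0,\Omega+A)$ columns, where $\Omega=\operatorname{diag}(\sigma_i^2)$ is positive definite and $A$ is symmetric. Suppose $|G_0|\le1$, and suppose $G_0$ is orthogonal to all polynomials of degree below $k$ under each $N(0,\sigma_i^2I_q)$. With $\tilde A=\Omega^{-1/2}A\Omega^{-1/2}$, we claim that
$$\Big|E\prod_{i=1}^jG_0(\xi_i)\Big|\le3^j(2\|\tilde A\|)^{kj/2}.\tag{7.9}$$

We may assume $0<\|\tilde A\|<1/2$. For complex $z$ with $|z|\le1/(2\|\tilde A\|)$, let $\varphi_z$ be the analytic continuation of the Gaussian density on $\mathbb R^{j\times q}$ with column covariance $I_j+z\tilde A$.

In an eigenbasis, $\varphi_z$ is a product of $jq$ one-dimensional factors with complex variances $w$ satisfying $|w-1|\le1/2$. Each factor has $L^1$ norm $(|w|/\operatorname{Re}w)^{1/2}\le\sqrt3$. Hence
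$$f(z)=\int\prod_iG_0(\sigma_iy_i)\,\varphi_z(y)\,dy$$
is holomorphic and bounded by $3^j$ on this disc.

The heat equation $\partial_z\varphi_z=\frac12\sum_{i,i'}\tilde A_{ii'}\nabla_{y_i}\!\cdot\nabla_{y_{i'}}\varphi_z$ shows that the $l$th derivative of $\varphi_z$ at zero is $\varphi_0$ times a polynomial of degree at most $2l$. If $2l<kj$, each monomial has degree below $k$ in some row $y_i$, and so $f^{(l)}(0)=0$. Thus $f$ vanishes to order at least $kj/2$. The Schwarz lemma at $z=1$ gives (7.9).

*Step 2: the functions.* For $q=2$, let $G_0(y)=\operatorname{sign}\cos(k\arg y)$, $\mathcal E=\mathbb R^p$ and $\delta=1/2$. The angular frequencies of $G_0$ are odd multiples of $k$. So $G_0$ is orthogonal to all polynomials of degree below $k$ under every rotation-invariant Gaussian law.

For $q=1$, (2.1) provides $J$, $\delta\le1/2$, $\alpha'>\alpha$ and infinitely many $p$ with the following property. For some set $\mathcal R$ of at most $J$ points,
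$$\mathcal E=\{x:\operatorname{dist}(\rho,\mathcal R)\le p^{-\delta}\}\quad\text{satisfies}\quad P(\mathcal E^c)=O(p^{-\alpha'}).$$
We may take $\mathcal R\subset[0,K_1+1]$. The theorem of Hobby and Rice (1965) states that any $M$ integrable functions on an interval are annihilated by a $\pm1$-valued function with at most $M$ jumps. After a change of variable it applies on $\mathbb R$. It yields such a $G_0$, with at most $Jk$ jumps, that is orthogonal to all polynomials of degree below $k$ under $N(0,r^2+1)$ for every $r\in\mathcal R$.

In both cases, fix $k\ge4$ with $k\min(\gamma/2,\delta)>2(\alpha+1)$, and set
$$G(y)=EG_0(y+Z),\qquad Z\sim N(0,I_q).$$
This function is real-analytic, bounded by one and Lipschitz. It is nonconstant, because Gaussian convolution is injective.

For $q=1$, consider the sign functions with at most $Jk$ jumps that have mean zero under a centred Gaussian law with variance in a fixed compact subset of $[1,\infty)$. They form a sequentially compact family under almost everywhere convergence, and this family contains no constant. Hence $G\in\mathcal G_L$ for some $L$ independent of $p$.

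*Step 3: the Gram matrix.* Let $A_0$ be the off-diagonal part of $(X_i^\top X_{i'}/p)_{i,i'\le j}$. For a unit vector $w$, the number $w^\top A_0w$ is the average, over subsets $T\subset\{1,\dots,j\}$, of $4V^\top V'/p$, where
$$V=\sum_{i\in T}w_iX_i,\qquad V'=\sum_{i\notin T}w_iX_i.$$
These vectors are independent and satisfy the exponential bound in (A1). So for $K^2\lambda^2\le1/2$,
$$Ee^{\lambda V^\top V'}\le Ee^{K\lambda^2\|V\|^2/2}\le(1-K^2\lambda^2)^{-p/2}\le e^{K^2\lambda^2p}.$$
Jensen's inequality, Chernoff's bound and a $1/4$-net of size $9^j$ give
$$\|A_0\|\le C\{\sqrt{(j+x)/p}+(j+x)/p\}\quad\text{with probability at least }1-2e^{-x}.\tag{7.10}$$

Put $G_B(x)=G(B^\top x)1_{\mathcal E}(x)$ and $\mu_j(x_1,\dots,x_j)=E_B\prod_iG_B(x_i)$. For points of $\mathcal E$, this is the expectation in (7.9) with $\xi_i=B^\top x_i+Z_i$.

For $q=2$, take $\sigma_i^2=\rho_i^2+1$. For $q=1$, take $\sigma_i^2=r_i^2+1$, where $r_i$ is the point of $\mathcal R$ nearest to $\rho_i$. In either case $\|\tilde A\|\le\|A_0\|+Cp^{-\delta}$. Integrating (7.10) to bound the moment of order $kj$, we obtain, for $j\le p$,
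$$E\mu_j^2\le\eta_j^{2j},\qquad\eta_j=C_k\big(\sqrt{j/p}+p^{-\delta}\big)^{k/2}.\tag{7.11}$$
By the choice of $k$, we have $\eta_j\le p^{-\alpha-1}$ for $j\le2p^{1-\gamma}$ and large $p$.

*Step 4: the four assertions.* (1) The $B$-mean of $E_XG(B^\top X)^2$ is $EG(\rho Z)^2$. It is bounded below, since under (A1) the radius lies in a fixed compact subset of $(0,\infty)$ with probability bounded below. The $B$-variance is $O(1/p)$, by the Gaussian Poincaré inequality. Moreover,
$$E_B\|E_X(\bar XG_B)\|^2=E\{(1+X_1^\top X_2)\mu_2\}\le C\sqrt p\,\eta_2^2\to0.$$
Since $E\bar X\bar X^\top\succeq I/K$ and $P(\mathcal E^c)\to0$, the projection of $G(B^\top X)$ on the affine functions tends to zero in $B$-probability.

(2) All $X_i$ lie in $\mathcal E$ with probability tending to one. On this event, by (5.1), the conditional likelihood ratio is
$$\sum_{T\subset\{1,\dots,n\}}\mu_{|T|}(X_T)\prod_{i\in T}\tanh Y_i.$$
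Its terms are orthogonal under $\mathbb P_0$ given $\mathbb X$. A term with $|T|>D$ is orthogonal to every statistic of order $D$. By the Cauchy–Schwarz inequality, the squared difference of means is at most $\operatorname{Var}_0(f\mid\mathbb X)$ times
$$\Xi_D=\sum_{1\le|T|\le D}\mu_{|T|}(X_T)^2.$$
By (7.11), $E\,\Xi_D\le\sum_{j\le D}(en\eta_j^2/j)^j$. This tends to zero for $D\le p^{1-\gamma}$ and $n\le p^\alpha$.

(3) For a query $\psi$, put $f(x)=E_0\{\psi(x,Y)\tanh Y\}$, so that $|f|\le1$. The expectations of $\psi$ under $P_B$ and $P_0$ differ by $E_X(fG_B)+O(P(\mathcal E^c))$. For an even $j\in[p^{1-\gamma},2p^{1-\gamma}]$,
$$E_B\{E_X(fG_B)\}^j=E\Big\{\mu_j\prod_{i\le j}f(X_i)\Big\}\le\eta_j^j.$$
So the difference exceeds $p^{-\alpha}$ with $B$-probability at most $(2/p)^j$.

Answer every query by its null expectation. Given the algorithm's random seed, the resulting queries do not depend on $B$. A union bound shows that all the answers are valid under $P_B$ with probability tending to one.

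(4) With $D=n$, the quantity $\Xi_n$ bounds the conditional chi-square divergence on the event that all $X_i$ lie in $\mathcal E$. The choice of $k$ gives $\eta_j^2\le C(j/p)^2$. For $j\le n\le cp$ we therefore have $en\eta_j^2/j\le C'cj/p\le1/2$, if $c$ is small. Each term of the bound on $E\,\Xi_n$ tends to zero, and the $j$th term is at most $2^{-j}$. Hence $E\,\Xi_n\to0$, which proves (4).

Finally, under (A2) we may intersect $\mathcal E$ with $\{\rho\ge1/K\}$ and omit the convolution. The variances $\sigma_i^2$ become $\rho_i^2$ or $r_i^2$ and remain bounded below. The argument then applies to $G=G_0$, for which $EG^2=1$. This justifies the remark after the theorem. $\square$

**Proof of Theorem 5.2.** Let $b'=\Lambda^{-1/2}\omega'$ be an independent copy of $b$. Given $R$, the variables $b^\top X$ and $b'^\top X$ are Gaussian with correlation $\omega^\top\omega'$. Since $G$ is odd, (7.1) gives $|E_XG(b^\top X)G(b'^\top X)|\le|\omega^\top\omega'|$. By (5.1),
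$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\le E\exp(na_n^2|\omega^\top\omega'|).$$
The variables $\sqrt p\,\omega^\top\omega'$ are uniformly sub-Gaussian. If $na_n^2/\sqrt p\to0$, the right side tends to one, so the total variation distance tends to zero. If $na_n^2/\sqrt p$ is bounded, so is the right side. The Cauchy–Schwarz inequality then bounds the average power by a constant times the square root of the size. $\square$
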